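\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\def\x{{\bf x}}\def\y{{\bf y}}\def\u{{\bf u}}\def\e{{\bf e}}
\def\mE{{\mathbb E}}\def\mR{{\mathbb R}}\def\bE{{\bf E}}
\def\cT{{\mathcal T}}\def\cX{{\mathcal X}}\def\cY{{\mathcal Y}}
\def\cH{{\mathcal H}}\def\cS{{\mathcal S}}\def\cR{{\mathcal R}}\def\cC{{\mathcal C}}
\def\GS{{\rm GS}}\def\Hel{{\rm Hel}}\def\Var{{\rm Var}}\def\Cov{{\rm Cov}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\underline{#1}}\par\smallskip\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\begin{document}
\title{Sharp limits of generic replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

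We study how accurately replica symmetry breaking (rsb) describes the free energy of a Gaussian bilinear Hamiltonian $\y^TG\x$ when $(\x,\y)$ ranges over an arbitrary finite set of pairs of unit vectors. Stojnic \cite{Sto} proposed Parisi's scheme as a generic solution of bilinear models. We prove that a min-max value of the $1$-rsb functional lies between the free energy and $\kappa$ times the free energy, where
\[
\kappa=\frac{7(2\sqrt7-1)}{27}=1.1126\ldots,
\]
up to an error that vanishes in the thermodynamic limit uniformly over the sets. No number of further levels improves this constant. Two Sherrington-Kirkpatrick type models ($\y=\x$) can share the replica action and all $r$-rsb functionals while the ratio of their free energies is arbitrarily close to $\kappa$. For product sets $\cX\times\cY$ we place the optimal constant between $217/208$ and $\kappa$, and show that the same data do not determine the critical temperature within any constant factor.

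\vspace*{0.2in}\noindent{\bf Index Terms: Random processes; Replica symmetry breaking; Interpolation; Sharp constants}.

\section{Introduction}

The replica method reduces a disordered system to a functional in which the configurations feel only linear random fields. With Parisi's choice of these fields \cite{Par80}, the functional gives the free energy of the Sherrington-Kirkpatrick (SK) model (see \cite{Guerra03,Tal06,Pan13}). The reduction can be written down for any configuration set. Stojnic \cite{Sto} carried it out for general bilinear Hamiltonians, naming the SK, Hopfield, Little and perceptron models as instances. He identified the free energy with a stationary value of the $r$-rsb functional, under the hypothesis called the \emph{complete sfl RDT frame} in \cite{StoSfl}, and proposed that the approach carries over to other forms. We ask how much of this conclusion survives with no hypothesis on the set.

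For independent or spherical spins the picture is now essentially complete. Mourrat \cite{Mou21} proved a one-sided bound for the bipartite model and ruled out several natural variational formulas. Chen and Mourrat \cite{CM25} showed that the limit free energy, when it exists, is a critical value of the rsb functional. The limit has since been identified for centered Ising spins \cite{CIM26,CCM26}, spherical spins \cite{CM26}, Ising spins in a field \cite{BM26}, and bounded vector spins \cite{BCHIM26}. These results use a fixed single-spin law or a large symmetry group. For arbitrary product sets, Chevet's inequality \cite{Chevet} gives the ground state energy within a factor of $2$ from the two Gaussian widths. Chu and Raginsky \cite{CR26} compare the finite-size Ising SK free energy with the Parisi functional up to a universal constant. We know of no earlier determination of the worst-case accuracy of rsb.

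We find this accuracy exactly for bilinear models indexed by finite sets of pairs of unit vectors. One level of symmetry breaking is always within the factor $\kappa$ (Theorem \ref{thm:main}). No rule that sees only the limiting replica action and rsb functionals has a better guarantee (Theorem \ref{thm:twins} and Corollary \ref{cor:rule}). The extremal examples are of SK type. For product sets, which are the formal setting of \cite{Sto}, the guarantee holds as well, but our examples reach only $217/208$, and the exact constant for that subclass remains open. Section \ref{sec:gen} gives two quantities for which the loss is unbounded.

The examples rest on the fact that Cartesian powers preserve the replica action. That such products can raise the free energy is the superadditivity of Guerra and Toninelli \cite{GT02}. The main work is the matching lower bound on the free energy of an arbitrary model. It follows an explicit curved version of Guerra's interpolation \cite{Guerra03}, along which a scaling inequality excludes the harmful overlap profiles. Several tools are adapted from earlier work. Conditioning the Gaussian variables on a Gibbs sample comes from \cite{AL26,BM26,CCM26}. There, a transitive symmetry then makes the overlaps concentrate. We have no symmetry, and select one good outcome instead. Our covariance estimate is modeled on stochastic localization \cite{Eld20,EAM22}. Using a maximizing parameter to handle the indefinite interpolation remainder is an idea of \cite{Mou21}.

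\section{Bilinear models and their replica description}

Section \ref{sec:desc} defines the models, Section \ref{sec:rep} recalls what the replica method assigns to them, and Section \ref{sec:scheme} states the main results. Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Mathematical description of the models}\label{sec:desc}

A \emph{model} is a finite nonempty set $\cT$ of pairs $\sigma=(\x,\y)$ of unit vectors, with $\x\in\mR^n$ and $\y\in\mR^m$. It is a \emph{product} model if $\cT=\cX\times\cY$, and a \emph{diagonal} model if $\cT=\{(\x,\x):\x\in\cX\}$. The Little model is a product model, and the SK model is a diagonal one. For $G\in\mR^{m\times n}$ with i.i.d. standard normal entries, set
\[
Z(\cT,\beta)=\sum_{(\x,\y)\in\cT}e^{\beta\y^TG\x},\qquad
f=f(\cT,\beta)=\frac{\mE\log Z(\cT,\beta)}{\beta^2},\qquad
\GS(\cT)=\mE\max_{(\x,\y)\in\cT}\y^TG\x .
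\]
In the thermodynamic limit of \cite{Sto}, $\beta=\bar\beta\sqrt n$, and the free energy considered there is $\bar\beta\lim f$. The free energy and the ground state energy are related by
\begin{equation}\label{eq:gs}
0\le\frac{\GS(\cT)}{\beta}\le f(\cT,\beta)\le\frac{\GS(\cT)}{\beta}+\frac{\log|\cT|}{\beta^2}.
\end{equation}

\subsection{The replica action and the $r$-rsb functionals}\label{sec:rep}

For a number $n_r$ of replicas and symmetric $n_r\times n_r$ matrices $\mathsf P,\mathsf Q$, the \emph{replica action} is
\begin{equation}\label{eq:action}
\cS(\mathsf P,\mathsf Q)=-\frac12{\rm tr}(\mathsf P\mathsf Q)+\frac1{\beta^2}\log\sum_{\sigma^1,\dots,\sigma^{n_r}\in\cT}
\exp\Big(\frac{\beta^2}2\sum_{a,b}\big(\mathsf Q_{ab}\,\x^a\cdot\x^b+\mathsf P_{ab}\,\y^a\cdot\y^b\big)\Big).
\end{equation}
The Parisi ansatz turns it into a nested Gaussian average. We define this average in a form that also covers the interpolation.

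A \emph{profile} is a triple $A=(A_1,A_2,A_3)$ of distribution functions of finite measures on $[0,1]$. A constant function thus stands for an atom at $0$. Suppose first that the measures have masses $a_{il}\ge0$ at points $0\le u_1<\dots<u_L\le1$. Consider the unit vectors $\phi_1(\sigma)=\x$, $\phi_2(\sigma)=\y$, $\phi_3(\sigma)=\y\otimes\x$, take independent standard Gaussian vectors $g_{il}$ of the matching dimensions, and write $g_l=(g_{1l},g_{2l},g_{3l})$. Put
\begin{equation}\label{eq:rec}
\cH(\sigma)=\beta\sum_{i,l}\sqrt{a_{il}}\,g_{il}\cdot\phi_i(\sigma),\qquad
\Phi_L=\log\sum_{\sigma\in\cT}e^{\cH(\sigma)},\qquad
\Phi_{l-1}=\frac1{u_l}\log\mE_{g_l}e^{u_l\Phi_l},
\end{equation}
with a plain expectation when $u_l=0$, and
\[
\Gamma(A)=\frac{\Phi_0}{\beta^2}-\frac12\sum_{i,l}u_la_{il}.
\]
Then $\Gamma(0,0,1)=f$. For nondecreasing step functions $p,q:[0,1]\to[0,1]$, the \emph{rsb functional} is
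\begin{equation}\label{eq:Psi}
\Psi(p,q)=\Gamma(q,p,0)+\frac12\int_0^1(1-p)(1-q)\,du .
\end{equation}
If $p$ and $q$ equal $p_k$ and $q_k$ on $[m_k,m_{k+1})$, where $0=m_0\le\dots\le m_{r+1}=1$, we call this the $r$-rsb functional. For product models, $\bar\beta\Psi$ is the $r$-rsb estimate of \cite{Sto} before the limit $n\to\infty$ is taken.

The $k$-th \emph{power} of a model is
\[
\cT^{[k]}=\big\{\big(k^{-1/2}(\x_1,\dots,\x_k),\,k^{-1/2}(\y_1,\dots,\y_k)\big):(\x_j,\y_j)\in\cT\text{ for all }j\big\}.
\]
We use it at inverse temperature $\beta\sqrt k$, so that $\bar\beta$ and $m/n$ are unchanged. Powers of product models are product models, and powers of diagonal models are diagonal. The sums in (\ref{eq:action}) factorize over the $k$ blocks. When $A_3=0$, so does every step of (\ref{eq:rec}). This gives the following.

\begin{observation}\label{obs:twin}
The pairs $(\cT,\beta)$ and $(\cT^{[k]},\beta\sqrt k)$ have the same action $\cS$, for every $n_r$, and the same functional $\Psi$, at every level $r$.
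\end{observation}

\subsection{A $1$-rsb scheme and its optimality}\label{sec:scheme}

For $c\in(0,1]$ and numbers $p,q\in[0,1]$, let
\[
\Psi_1(c,p,q)=\Psi\big(p+(1-p){\bf 1}_{[c,1]},\ q+(1-q){\bf 1}_{[c,1]}\big).
\]
This is the $1$-rsb functional with $m_1=c$ and $p_1=q_1=1$. We select its parameters by
\[
\bar f=\inf_{c\in(0,1],\ \varsigma\in[0,2]}\ \ \max_{p,q\in[0,1],\ p+q=\varsigma}\Psi_1(c,p,q).
\]

\begin{theorem}\label{thm:main}
For every model $\cT$, in any dimensions, and every $\beta\ge1$,
\[
f-C\beta^{-1/14}\ \le\ \bar f\ \le\ \kappa f+C\beta^{-1/14}.
\]
\end{theorem}

By (\ref{eq:gs}), the same factor holds for ground states when $\log|\cT|=O(n)$ and $\bar\beta\to\infty$ after $n\to\infty$.

\begin{theorem}\label{thm:twins}
For every $\varepsilon>0$ there are an integer $k$, constants $\bar\beta_0,c_0>0$, and diagonal models $\cT_n$ with $\log|\cT_n|\le n$, such that for all large $n$ and all $\beta=\bar\beta\sqrt n$ with $\bar\beta\ge\bar\beta_0$,
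\begin{equation}\label{eq:twins}
f(\cT_n^{[k]},\beta\sqrt k)\ge(\kappa-\varepsilon)f(\cT_n,\beta),\qquad f(\cT_n,\beta)\ge c_0/\bar\beta .
\end{equation}
For these models, every stationary value of every $r$-rsb functional is at least $(\kappa-\varepsilon)f(\cT_n,\beta)$. There are also product models, with $m=n$ and $\log|\cT_n|\le n$, that satisfy (\ref{eq:twins}) with $217/208$ in place of $\kappa$.
\end{theorem}

\begin{corollary}\label{cor:rule}
Consider sequences of models with $\beta=\bar\beta\sqrt n$ along which $f$, $\cS$, $\Psi$ and $m/n$ converge. Consider rules that compute a number $\Pi$ from $\bar\beta$ and the limits of $\cS$, $\Psi$ and $m/n$. The least $\kappa'$ for which some rule always gives $\lim f\le\Pi\le\kappa'\lim f$ is $\kappa$. If only product models are allowed, the least $\kappa'$ lies in $[217/208,\kappa]$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:basic} below makes $\Psi$ uniformly Lipschitz on a precompact subset of $L^1$, so its convergence is uniform. Hence $\lim\bar f$ is a rule, and Theorem \ref{thm:main} applies to it. For the models of Theorem \ref{thm:twins}, $f$ is bounded, and $\Psi$ and each $\cS$ are locally bounded and equicontinuous, so they all converge along a subsequence. By Observation \ref{obs:twin}, any rule returns the same number for $\cT_n$ and $\cT_n^{[k]}$.
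\end{proof}

The constant enters the two theorems in different forms. Let
\[
z_*=\frac{1+\sqrt7}3=1.2152\ldots,\qquad \omega=z_*^2-1=0.4768\ldots,
\]
so that $3z_*^2=2z_*+2$ and $1-\omega=2z_*(z_*-1)$. Substituting $\theta=2-z^2$, one checks that
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\le\theta\le1}\big(\theta\sqrt{2-\theta}+1-\theta\big)=1+\frac{(1-\omega)^2}{2z_*}.
\end{equation}

\section{Interpolation over arbitrary index sets}

Sections \ref{sec:basic} and \ref{sec:support} develop the tools. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of Theorem \ref{thm:main}, and Section \ref{sec:match} proves Theorem \ref{thm:twins}.

\subsection{Basic identities}\label{sec:basic}

In the setting of (\ref{eq:rec}), let $u_0=0$, $u_{L+1}=1$ and $\Delta_l=u_{l+1}-u_l$. Sample $g_1,\dots,g_L$ in order, giving $g_l$ the density $e^{u_l(\Phi_l-\Phi_{l-1})}$ relative to its Gaussian law. Then sample $\sigma$ with probability $e^{\cH(\sigma)-\Phi_L}$. The joint density of $(g,\sigma)$ is proportional to
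\begin{equation}\label{eq:dens}
\exp\Big(-\frac{|g|^2}2+\cH(\sigma)-\sum_{l=0}^L\Delta_l\Phi_l\Big).
\end{equation}
We write $\bE$ for expectation under this law, and $\bE_l$, $\Var_l$, $\Cov_l$ for conditioning on $g_1,\dots,g_l$. Let $M_{il}=\bE_l\phi_i(\sigma)$.

Replace $\cH$ by $\cH+\varepsilon U$ and differentiate at $\varepsilon=0$. The recursion gives $\partial^2\Phi_L=\Var_LU$ and $\partial^2\Phi_{l-1}=\bE_{l-1}\partial^2\Phi_l+u_l\Var_{l-1}(\partial\Phi_l)$, together with the first identity below. The law of total variance then gives the inequalities:
\begin{equation}\label{eq:resp}
\partial\Phi_l=\bE_lU,\qquad u_{l+1}\Var_lU\le\partial^2\Phi_l\le\Var_lU .
\end{equation}
A translation of $g_1,\dots,g_l$ is a replacement of this kind. In particular, $\Phi_l$ has bounded first and second derivatives in $g$, which justifies the integrations by parts below.

Given real numbers $b_{ij}$, let $U_b=\beta\sum_{i,j}b_{ij}\,g_{ij}\cdot\phi_i(\sigma)$. For fixed $\sigma$, let $\partial_\sigma$ be the derivative in $g$ along the vector $(\beta b_{ij}\phi_i(\sigma))_{i,j}$. Applying $-\partial_\sigma$ to the logarithm of (\ref{eq:dens}) gives
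\begin{equation}\label{eq:score}
\Xi=U_b-\beta^2\sum_{i,j}b_{ij}\sqrt{a_{ij}}\Big(1-\sum_{l\ge j}\Delta_l\,\phi_i(\sigma)\cdot M_{il}\Big).
\end{equation}
Integrating by parts for each $\sigma$, we get
\begin{equation}\label{eq:ibp}
\bE\,\Xi=0,\qquad \bE\,\Xi^2=\beta^2\sum_{i,j}b_{ij}^2+\sum_l\Delta_l\,\bE\,\partial_\sigma^2\Phi_l .
\end{equation}

For triples of functions we write $\langle d,A\rangle=\sum_i\int_0^1d_iA_i\,du$ and $\|A\|_1=\sum_i\int_0^1|A_i|\,du$.

\begin{lemma}\label{lem:basic}
The function $\Gamma$ is nondecreasing in $A$ and satisfies $|\Gamma(A)-\Gamma(A')|\le\frac12\|A-A'\|_1$. It therefore extends to all profiles. For $\lambda\ge1$, the profile $A^{(\lambda)}(u)=\lambda^2A(\min(\lambda u,1))$ satisfies
\begin{equation}\label{eq:scale}
\Gamma(A^{(\lambda)})\le\lambda\Gamma(A).
\end{equation}
\end{lemma}
\begin{proof}
The first identities of (\ref{eq:resp}) and (\ref{eq:ibp}) give $\partial\Gamma/\partial a_{ij}=\frac12\sum_{l\ge j}\Delta_l(1-\bE|M_{il}|^2)$, which extends continuously to $a_{ij}=0$. Equivalently,
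\begin{equation}\label{eq:deriv}
d\Gamma=\frac12\sum_{i}\sum_{l\ge1}\Delta_l\big(1-\bE|M_{il}|^2\big)\,d\big(A_i(u_l)\big).
\end{equation}
Since $|M_{il}|\le1$, monotonicity and the Lipschitz bound follow. Passing to $A^{(\lambda)}$ replaces $\cH$ by $\lambda\cH$ and $u_l$ by $u_l/\lambda$. We have $\log\sum e^{\lambda\cH}\le\lambda\Phi_L$, so by induction the new $\Phi_l$ is at most $\lambda$ times the old one. The term $\sum u_la_{il}$ is multiplied by exactly $\lambda$. This proves (\ref{eq:scale}) for step profiles, and approximation with fixed total masses gives the rest.
\end{proof}

\subsection{A supporting inequality}\label{sec:support}

On a general set the overlaps need not concentrate, and $\bE|M_{3l}|^2$ need not be close to $\bE|M_{1l}|^2\,\bE|M_{2l}|^2$. The next proposition replaces the gradient (\ref{eq:deriv}) by an approximate subgradient that does factorize. Its error involves the squared Hellinger distance $\Hel^2(A,A')=\sum_i\int(\sqrt{dA_i}-\sqrt{dA_i'})^2$.

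\begin{proposition}\label{prop:sub}
Let $\beta\ge1$. Fix a profile $A$ and at most three test profiles, all with values in $[0,4]$. There are nonincreasing functions $d_1,d_2:[0,1]\to[0,1]$ such that, with $d_3=d_1+d_2-d_1d_2$, each test profile $A'$ satisfies
\[
\Gamma(A')\ge\Gamma(A)+\frac12\langle d,A'-A\rangle-\frac12\Hel^2(A,A')-C\beta^{-2/7}.
\]
\end{proposition}
\begin{proof}
Let $L=\lceil\beta^{4/7}\rceil$. In every profile, move the mass at $u$ to $\max(1,\lceil Lu\rceil)/L$. Then add mass $L^2/\beta^2$ at each point $u_l=l/L$, $1\le l\le L$, in components $1$ and $2$. Each profile moves by at most $C\beta^{-2/7}$ in $L^1$. By the Cauchy-Schwarz inequality, neither operation increases $\Hel^2$. So we may assume that all profiles live on this grid and that $\beta^2a_{il}\ge L^2$ for $i=1,2$. Now $\Delta_l=1/L$ for $l<L$, and $\Delta_L=0$.

\step{1) Bounding the conditional covariances}
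Let $\e\in\mR^n$ be a unit vector and $\partial$ the derivative in $g_{1l}$ along $\e$. Integration by parts under the conditional law of $g_l$, followed by (\ref{eq:resp}), gives
\[
0\le\bE_{l-1}(\e\cdot g_{1l}-u_l\partial\Phi_l)^2=1-u_l\bE_{l-1}\partial^2\Phi_l\le1-l^2\,\bE_{l-1}\Var_l(\e\cdot\x).
\]
By the law of total variance, the operator norm satisfies
\[
\|\Cov_{l-1}\x\|\le l^{-2}+\bE_{l-1}|M_{1l}-M_{1,l-1}|^2 .
\]
The martingale increments have total second moment at most $1$. The same holds for $\y$. Thus the numbers $\delta_l=\bE\|\Cov_l\x\|+\bE\|\Cov_l\y\|$ satisfy $\sum_{l=0}^{L-1}\delta_l\le6$.

\step{2) Constructing monotone overlaps}
Define the random variables
\[
P_{il}=\min_{l\le j\le L}|M_{ij}|^2\quad(i=1,2),\qquad P_{3l}=P_{1l}P_{2l}.
\]
Let $d_i=1-P_{il}$ on $[u_l,u_{l+1})$ and $d_i(1)=1-P_{iL}$. For every outcome, $d$ has the required form.

Given $(g,\sigma)$, draw $\sigma'=(\x',\y')$ from the conditional law of $\sigma$ given $g_1,\dots,g_l$, and put $R_{il}=\phi_i(\sigma)\cdot\phi_i(\sigma')$. Each term on the right of
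\[
R_{1l}-|M_{1l}|^2=(\x-M_{1l})\cdot\x'+M_{1l}\cdot(\x'-M_{1l})
\]
has second moment at most $\delta_l$. Also
\[
0\le|M_{1l}|^2-P_{1l}\le2\max_{j\ge l}|M_{1l}\cdot(M_{1j}-M_{1l})| ,
\]
and by Doob's inequality the right side has second moment at most $16\delta_l$. Hence $\bE(R_{il}-P_{il})^2\le C\delta_l$ for $i=1$, and likewise for $i=2$. The bound follows for $i=3$ because $R_{3l}=R_{1l}R_{2l}$ and all factors lie in $[-1,1]$. Averaging over $\sigma'$ first, we can write it as
\begin{equation}\label{eq:overlap}
\bE\big(\phi_i(\sigma)\cdot M_{il}-P_{il}\big)^2+\bE\,\Var(R_{il}\mid g,\sigma)\le C\delta_l .
\end{equation}

\step{3) Determining the change of the Hamiltonian}
Let a test profile have masses $a_{ij}'$, and take $b_{ij}=\sqrt{a_{ij}'}-\sqrt{a_{ij}}$. Its Hamiltonian is then $\cH+U_b$. The sums $B_{il}=\sum_{j\le l}b_{ij}\sqrt{a_{ij}}$ satisfy $|B_{il}|\le C$. By (\ref{eq:resp}),
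\[
\partial_\sigma^2\Phi_l\le\beta^4\,\Var\Big(\sum_iB_{il}R_{il}\ \Big|\ g,\sigma\Big).
\]
So (\ref{eq:ibp}), (\ref{eq:overlap}) and step 1 give $\bE\,\Xi^2\le C\beta^2+C\beta^4/L$. Replacing $\phi_i(\sigma)\cdot M_{il}$ by $P_{il}$ in (\ref{eq:score}) costs at most $C\beta^2\sum_l\Delta_l\sqrt{\delta_l}\le C\beta^2L^{-1/2}$ in mean absolute value. Since $2b_{ij}\sqrt{a_{ij}}=a_{ij}'-a_{ij}-b_{ij}^2$, we obtain
\begin{equation}\label{eq:U}
\bE\,\Big|\frac{U_b}{\beta^2}-\frac12\sum_{i,j}(a_{ij}'-a_{ij}-b_{ij}^2)\Big(u_j+\int_{u_j}^1d_i\,du\Big)\Big|\le C\beta^{-2/7}.
\end{equation}

\step{4) Selecting an outcome}
Let $D_l$ be the value of $\Phi_l$ for $A'$ minus its value for $A$. Then $e^{D_L}=\bE_Le^{U_b}$ and $e^{u_lD_{l-1}}=\bE_{l-1}e^{u_lD_l}$. Since $u_l\ge1/L$, repeated use of Jensen's inequality gives $e^{D_0/L}\ge\bE e^{U_b/L}$. Hence $\bE(U_b-D_0)_+\le L$. Moreover,
\[
\Gamma(A')-\Gamma(A)=\frac{D_0}{\beta^2}-\frac12\sum_{i,j}u_j(a_{ij}'-a_{ij}).
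\]
In (\ref{eq:U}), the last factor lies in $[0,1]$, and $\sum b_{ij}^2=\Hel^2(A,A')$. The asserted inequality therefore holds for the random $d$, with a nonnegative random error of mean at most $C\beta^{-2/7}$. Choose an outcome at which the sum of these errors over the test profiles is at most its mean.
\end{proof}

In the next two subsections we set
\[
h=\beta^{-1/14},\qquad \epsilon=h^3,
\]
so that the error in Proposition \ref{prop:sub} is $Ch^4$. We may assume $h\le1/10$, since $f\ge0$ and $|\bar f-f|\le2$ by Lemma \ref{lem:basic}. Each interpolation uses a parameter $s\in[0,1]$ and moves in at most $h^{-3}$ steps of length $\epsilon$ inside $[h,1-h]$. All our paths are $C$-Lipschitz in $L^1$, so the omitted end intervals cost at most $Ch$.

\subsection{Upper-bounding the free energy}\label{sec:upper}

Fix $c$ and $\varsigma$. Since $\Psi_1$ is $C$-Lipschitz in $(p,q)$, at a cost of $Ch$ we may assume $2h\le\varsigma\le2-2h$. For $(p,q)$ in $I=\{p+q=\varsigma\}\cap[h,1-h]^2$, define
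\[
\Theta(s,p,q)=\Gamma\Big(sq+s(1-q){\bf 1}_{[c,1]},\ sp+s(1-p){\bf 1}_{[c,1]},\ 1-s\Big)+\frac{sc}2(1-p)(1-q).
\]
It equals $f$ at $s=0$ and $\Psi_1(c,p,q)$ at $s=1$.

Let $h\le s\le1-h-\epsilon$, and let $(p,q)$ maximize $\Theta(s,\cdot)$ on $I$. Apply Proposition \ref{prop:sub} at this point. As tests use $(s+\epsilon,p,q)$ and those of the two points $(s,p\pm\epsilon/s,q\mp\epsilon/s)$ that remain in $I$. All the atoms have mass at least $h^2$ and change by at most $\epsilon$, so $\Hel^2\le Ch^4$. Write $P=1-d_1$ and $Q=1-d_2$, and let $\bar P,\bar Q$ be their averages over $[0,c]$. The first test gives
\begin{align}
\Theta(s+\epsilon,p,q)-\Theta(s,p,q)&\ge\frac\epsilon2\int_0^c(P-p)(Q-q)\,du+\frac\epsilon2\int_c^1d_1d_2\,du-Ch^4\nonumber\\
&\ge\frac{\epsilon c}2(\bar P-p)(\bar Q-q)-Ch^4,\label{eq:cheb}
\end{align}
where the second line uses that $P$ and $Q$ are both nondecreasing.

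Suppose that the last product is negative. By symmetry, say $\bar P>p$ and $\bar Q<q$. If $(p+\epsilon/s,q-\epsilon/s)\in I$, then maximality and the corresponding test give
\[
0\ge\frac{\epsilon c}2\big[(\bar P-p)+(q-\bar Q)\big]-Ch^4 .
\]
If that point is not in $I$, then $\min(\bar P-p,\,q-\bar Q)\le\min(1-p,q)\le2h$. In both cases $c(\bar P-p)(\bar Q-q)\ge-Ch$. By (\ref{eq:cheb}), $\max_I\Theta(s,\cdot)$ drops by at most $Ch^4$ per step. Summing the steps gives $f\le\bar f+Ch$, which is the first half of Theorem \ref{thm:main}.

\subsection{Lower-bounding the free energy}\label{sec:lower}

We first compare $f$ with constant profiles.

\begin{lemma}\label{lem:const}
If $w_1,w_2,t\ge0$ and $w_1+w_2+t\le1$, then $\Gamma(w_1,w_2,t)\le f+Ch$.
\end{lemma}
\begin{proof}
By monotonicity we may assume that the sum is $1$. The profile then lies on a path $(\mu_1s,\mu_2s,1-s)$ with $\mu_i\ge0$ and $\mu_1+\mu_2=1$. A step from $s$ to $s-\epsilon$ has $\Hel^2\le C\epsilon^2/h$. By Proposition \ref{prop:sub}, it changes $\Gamma$ by at least $\frac\epsilon2\int(d_3-\mu_1d_1-\mu_2d_2)\,du-Ch^4$. The integrand is nonnegative because $d_3\ge\max(d_1,d_2)$. Sum the steps.
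\end{proof}

We now define the main path. Fix $\mu_1,\mu_2\ge0$ with sum $1$. From now on a bar denotes the $\mu$-average, as in $\bar d=\mu_1d_1+\mu_2d_2$. For $s\in[0,1]$, set
\[
t=1-s,\quad z=\sqrt{1+\omega s},\quad\zeta=z-1,\quad w=s-\zeta^2,\quad v_i=s-\mu_iw,\quad b=\frac{\omega}{z^2}.
\]
With $w'=dw/ds$, we have
\begin{equation}\label{eq:facts}
\zeta\le\frac{\omega s}2,\qquad\frac s2\le w\le s,\qquad w'=1-b\zeta z\ge\frac12,\qquad b\le\frac1{1+s},\qquad 2\zeta z=\omega s+\zeta^2 .
\end{equation}
The equation for $z_*$ says that $w(1)=2\omega$. The following inequality is the reason for this choice of path.

\begin{lemma}\label{lem:alg}
Let $s\in(0,1]$, $e_1,e_2\in[0,1]$ and $\Sigma=v_1e_1+v_2e_2$. There is $\eta\in[0,1]$ such that, for numbers $d_1,d_2$ and $d_3=d_1+d_2-d_1d_2$,
\begin{align}
d_1d_2&\le\eta\,(d_1+d_2-td_1d_2)&&\text{if }0\le d_i\le e_i\text{ for }i=1,2,\label{eq:tail}\\
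w'\bar d-d_3+\tfrac b2\Sigma&\le\eta\,\big(td_3+w\bar d+\tfrac12\Sigma-z\big)&&\text{if }e_i\le d_i\le1\text{ for }i=1,2.\label{eq:head}
\end{align}
\end{lemma}
\begin{proof}
By symmetry assume $e_1\le e_2$. Let $\eta_0=(1/e_1+1/e_2-t)^{-1}$, with $\eta_0=0$ if $e_1=0$. Let $\tau=\frac12\Sigma-\zeta z$. Since $\Sigma=s(e_1+e_2)-w\bar e$,
\begin{equation}\label{eq:tau}
2\tau=s(e_1-\omega)-\zeta^2(1-e_2)+w(e_2-\bar e).
\end{equation}
Choose $\eta=b$ if $\tau>0$ and $\eta_0<b$, and choose $\eta=\eta_0$ otherwise. Then $\eta_0\le\eta\le1/(1+s)$, and (\ref{eq:tail}) follows. Let $J$ be the right side of (\ref{eq:head}) minus its left side. In terms of $P_i=1-d_i$, the identities $1-w'=b\zeta z$ and $t+w+\zeta z=z$ give
\begin{equation}\label{eq:J}
J=(w'-\eta w)\bar P-(1+\eta t)P_1P_2+(\eta-b)\tau .
\end{equation}

\step{1) Reducing to $d=e$}
We claim that $(\eta-b)\tau\ge0$. By the choice of $\eta$, it suffices to show that $\eta_0>b$ implies $\tau\ge0$. If $\eta_0>b$, then $1/e_1+1/e_2<t+1/b=1+1/\omega$. Hence $1/\omega-1/e_1>1-e_2\ge0$, so $e_1>\omega$ and $e_1-\omega\ge\omega^2(1-e_2)$. As $s\omega^2\ge\zeta^2$, (\ref{eq:tau}) gives $\tau\ge0$.

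Also $w'-\eta w\ge\frac12-\frac s{1+s}\ge0$. Thus $J\ge0$ whenever $P_1P_2=0$. Since $J$ is affine in each $d_i$, only the corner $d=e$ remains.

\step{2) The corner $d=e$ when $\eta=\eta_0$}
Using $\eta_0(e_1+e_2-te_1e_2)=e_1e_2$, we find
\[
J=e_1+e_2-w'\bar e-\frac{b+\eta_0}2\,\Sigma-\eta_0z .
\]
We show that this expression is nonnegative for all $e_1\le e_2$ and $\bar e\le e_2$. Its slope in $\bar e$ is $-w'+(b+\eta_0)w/2\le0$, so we may take $\bar e=e_2$. The case $e_2=0$ is trivial. Otherwise write $e_1=re_2$, and obtain
\[
\frac J{e_2}=1+r-w'-\frac b2(sr+\zeta^2)-\frac r{1+r-tre_2}\Big(z+\frac{e_2}2(sr+\zeta^2)\Big).
\]
For fixed $r$ this is nonincreasing in $e_2$, so we may take $e_2=1$. Then $\bar P=P_2=0$, and (\ref{eq:J}) becomes
\[
J=\Big(\frac r{1+sr}-\frac\omega{1+s\omega}\Big)\frac{s(r-\omega)}2\ge0 .
\]

\step{3) The corner $d=e$ when $\eta=b$ and $\tau>0$}
Here (\ref{eq:J}) reads $z^2J=(1-\omega\zeta)\bar P-(1+\omega)P_1P_2$. Let $r=(\omega-e_1)_+$. From (\ref{eq:tau}) and $w\le s$ we get $e_2-\bar e\ge r$. Therefore $P_2\le\bar P-r\le(1-r)\bar P$, while $P_1\le1-\omega+r$. It follows that $P_1P_2\le(1-\omega/2)^2\bar P$. Finally,
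\[
(1+\omega)(1-\omega/2)^2<0.86<0.89<1-\omega(z_*-1)\le1-\omega\zeta ,
\]
so $J\ge0$.
\end{proof}

\begin{proof}[Proof of the second half of Theorem \ref{thm:main}]
Let
\[
\ell=\min\big(\max(f,2h),\,z_*\big),\qquad c(s)=\ell/z(s),
\]
and define $s_0\in[0,1]$ by $z(s_0)=\max(\ell,1)$. For $s\in[s_0,1]$ we have $h\le c(s)\le1$ and $c'=-bc/2$.

Moving an atom is expensive in Hellinger distance, so we smooth the jump at $c$. Let $\rho_c$ be the distribution function of the probability density $\rho_c'(u)=\frac2h\sin^2(\pi(u-c)/h)$ on $[c-h,c]$. For $s\in[s_0,1]$, put
\[
A^s=\big(\mu_1w+v_1\rho_{c(s)},\ \mu_2w+v_2\rho_{c(s)},\ t\big),\qquad\gamma(s)=\Gamma(A^s).
\]
We will show that $\gamma(1)\le f+Ch$.

\step{1) The starting point}
If $\ell\le1$, then $s_0=0$ and $\gamma(s_0)=f$. Otherwise $c(s_0)=1$, and $A^{s_0}$ is within $2h$ in $L^1$ of the constant profile $(\mu_1w,\mu_2w,t)$. Since $w+t\le1$, Lemma \ref{lem:const} applies. In both cases $\gamma(s_0)\le f+Ch$. If $\ell=z_*$, then $s_0=1$ and the claim is proved. In steps 2 and 3 we may therefore assume $f\le\ell\le f+2h$.

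\step{2) Two tests}
Let $\max(s_0,h)+\epsilon\le s\le1-h$. Apply Proposition \ref{prop:sub} at $A^s$ with the tests $A^{s-\epsilon}$ and $(A^s)^{(1+\epsilon)}$.

Both tests have $\Hel^2\le C\epsilon^2/h^2=Ch^4$. Indeed, the square roots of the masses $t$, $\mu_iw$ and $v_i=(1-\mu_i)s+\mu_i\zeta^2$ are $Ch^{-1/2}$-Lipschitz on $[h,1-h]$. The function $\sqrt{\rho_c'}$ is $Ch^{-3/2}$-Lipschitz, is supported on an interval of length $h$, and has its argument moved by at most $C\epsilon$. Moreover, linearizing either test in $\epsilon$ costs at most $C\epsilon^2/h$ in $L^1$. Using (\ref{eq:scale}) for the second test, we obtain, with the same $d$ in both lines,
\begin{align}
\gamma(s)&\le\gamma(s-\epsilon)+\frac\epsilon2\mathcal D+Ch^4,&\mathcal D&=\langle d,\partial_sA^s\rangle,\label{eq:D}\\
\mathcal E&\le\gamma(s)+Ch,&\mathcal E&=\langle d,A^s+\tfrac12u\,\partial_uA^s\rangle.\label{eq:E}
\end{align}

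\step{3) Integrating along the path}
Let $e_i=\int d_i\rho_c'\,du$ and $\Sigma=v_1e_1+v_2e_2$. By monotonicity, $d_i\ge e_i$ on $[0,c-h]$ and $d_i\le e_i$ on $[c,1]$. We have $\partial_sA_3^s=-1$ and
\[
\partial_sA_i^s=\mu_iw'(1-\rho_c)+\rho_c+\frac{bc}2v_i\rho_c',\qquad i=1,2 .
\]
Since $\ell=cz$, this gives
\begin{align*}
\mathcal D&=\int_0^{c-h}\Big(w'\bar d-d_3+\frac b2\Sigma\Big)du+\int_c^1d_1d_2\,du+O(h),\\
\mathcal E-\ell&=\int_0^{c-h}\Big(td_3+w\bar d+\frac12\Sigma-z\Big)du+\int_c^1(d_1+d_2-td_1d_2)\,du+O(h),
\end{align*}
with absolute implied constants. Lemma \ref{lem:alg} yields $\mathcal D\le\eta(\mathcal E-\ell)+Ch$. By (\ref{eq:E}), $\mathcal D\le(\gamma(s)-\ell)_++Ch$. Substituting into (\ref{eq:D}),
\[
(1-\epsilon/2)\,(\gamma(s)-\ell)_+\le(\gamma(s-\epsilon)-\ell)_++Ch^4 .
\]
We start from $(\gamma(s_0)-\ell)_+\le Ch$ and iterate at most $1/\epsilon$ times. This gives $\gamma(1)\le\ell+Ch\le f+Ch$.

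\step{4) The end point}
Take $c=c(1)=\ell/z_*$ and $\varsigma=2\omega$, neither of which depends on $\mu$. Every pair with $p+q=\varsigma$ can be written as $q=\mu_1w(1)$, $p=\mu_2w(1)$. Removing the smoothing by Lemma \ref{lem:basic}, and using $\ell\le f+2h$, we get
\[
\Psi_1(c,p,q)\le\gamma(1)+h+\frac c2(1-p)(1-q)\le f+\frac{(1-\omega)^2}{2z_*}f+Ch .
\]
By (\ref{eq:kappa}), $\bar f\le\kappa f+Ch$.
\end{proof}

\subsection{Matching the constant}\label{sec:match}

The extremal set is the union of a nearly orthogonal code and a thin cap with the same ground state energy. A configuration of the original model lies in one of the two pieces. A configuration of a power can use both.

We use the Sudakov-Fernique inequality (see, e.g., \cite{LT91}): if two centered Gaussian vectors satisfy $\mE(X_a-X_b)^2\ge\mE(Y_a-Y_b)^2$ for all $a,b$, then $\mE\max X_a\ge\mE\max Y_a$. We also use two standard facts about $N$ centered jointly Gaussian variables of variance at most $v$. Their expected maximum is at most $\sqrt{2v\log N}$, with asymptotic equality for independent variables of variance $v$. Their maximum has variance at most $v$, so the union of two models has ground state energy at most the larger of the two plus $C$.

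\begin{proof}[Proof of Theorem \ref{thm:twins}]
Fix a small $\delta>0$. Random sign vectors and a union bound show that, for large $n$, the orthogonal complement of the last basis vector $\e_n\in\mR^n$ contains at least $e^{\delta^2n/5}$ unit vectors with pairwise inner products in $[-\delta,\delta]$. Let $\nu^2=\delta^3n/3$. Let $\cR(a)$ consist of $\lfloor e^{a^2\nu^2/2}\rfloor$ of these vectors. For $0<a\le1$ there are enough of them to define
\[
\cC(a)=\sqrt{1-\delta}\,\e_n+\sqrt\delta\,\cR(a/\sqrt\delta).
\]
For large $n$, the Gaussian width $\mE\max_\x g\cdot\x$ of both $\cR(a)$ and $\cC(a)$ lies between $(1-\delta)a\nu$ and $a\nu$. Also, $1-\x\cdot\x'$ is at most $1+\delta$ on $\cR(a)$ and at most $2\delta$ on $\cC(a)$.

\step{1) The diagonal example}
Let $\cT_n$ be the diagonal model on $\cR(1)\cup\cC(1/\sqrt2)$. The first piece has ground state energy between $\nu/2$ and $\nu$. On the second, $\x^TG\x-(1-\delta)G_{nn}$ has variance at most $2\delta$, and there are at most $e^{\nu^2/(4\delta)}$ points. Hence
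\begin{equation}\label{eq:small}
\nu/2\le\GS(\cT_n)\le\nu+C .
\end{equation}
In the $k$-th power, restrict the first $\theta k$ blocks to $\cR(1)$ and the others to $\cC(1/\sqrt2)$. For two such configurations, let $D_1\le\theta+\delta$ and $D_2\le2\delta$ be half the squared distances in the two groups of blocks. Half the variance of the increment of the Hamiltonian is
\[
1-(1-D_1-D_2)^2=D_1(2-D_1-2D_2)+D_2(2-D_2)\ge(2-\theta-5\delta)D_1+(2-2\delta)D_2 .
\]
The right side corresponds to a linear process, whose maximum splits over the blocks. By the Sudakov-Fernique inequality,
\[
\frac{\GS(\cT_n^{[k]})}{\sqrt k}\ge(1-\delta)\,\nu\Big(\theta\sqrt{2-\theta-5\delta}+(1-\theta)\sqrt{1-\delta}\Big).
\]
Choose a rational $\theta$ near the maximizer in (\ref{eq:kappa}), then $k$ with $\theta k$ an integer, and then $\delta$ small. Finally choose $\bar\beta_0$ so large that $n/\beta^2\le\delta\nu/\beta$ for $\bar\beta\ge\bar\beta_0$. Now (\ref{eq:gs}) and (\ref{eq:small}) give (\ref{eq:twins}).

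\step{2) Its stationary values}
By (\ref{eq:Psi}) and (\ref{eq:deriv}), stationarity in the values of $p$ and $q$ on a step of positive length means that $p=\bE|M_{1l}|^2$ and $q=\bE|M_{2l}|^2$ on that step. In a diagonal model $M_{1l}=M_{2l}$, so $p=q$. Now apply (\ref{eq:deriv}) to the diagonal model $\cT_n^{[k]}$, with $R_{1l}$ as in Section \ref{sec:support}. This gives Guerra's identity \cite{Guerra03},
\[
\frac d{ds}\Big[\Gamma(sp,sp,1-s)+\frac s2\int_0^1(1-p)^2du\Big]=\frac12\sum_l\Delta_l\,\bE\big(R_{1l}-p(u_l)\big)^2\ge0 .
\]
Together with Observation \ref{obs:twin}, it shows that the functional of $\cT_n$ satisfies $\Psi(p,p)\ge f(\cT_n^{[k]},\beta\sqrt k)$.

\step{3) The product example}
Let $\cX=\cR(\frac{12}{13})\cup\cC(\frac8{13})$, $\cY=\cR(\frac5{13})$ and $\cT_n=\cX\times\cY$. Write $D_x=1-\x\cdot\x'$ and $D_y=1-\y\cdot\y'$. Half the variance of an increment is $D_x+D_y-D_xD_y$. The piece $\cR(\frac{12}{13})\times\cY$ has at most $e^{\nu^2/2}$ points. On $\cC(\frac8{13})\times\cY$, dropping the term $-D_xD_y$ bounds the ground state energy by the sum of the two widths, which is at most $\nu$. Fixing $\y$ gives a lower bound, so (\ref{eq:small}) holds again.

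Take $k=64$ and $\theta=39/64$. Restrict the first $\theta k$ blocks of $\x$ to $\cR(\frac{12}{13})$ and the others to $\cC(\frac8{13})$. Then $D_x\le\theta+3\delta$, so $D_x+D_y-D_xD_y\ge D_x+(1-\theta-3\delta)D_y$. Therefore
\[
\frac{\GS(\cT_n^{[k]})}{\nu\sqrt k}\ge\frac{12}{13}\theta+\frac8{13}(1-\theta)+\frac5{13}\sqrt{1-\theta}-C\delta=\frac{217}{208}-C\delta ,
\]
and we conclude as in step 1.
\end{proof}

The square is already nearly extremal: $k=2$ and $\theta=1/2$ give $\frac12+\frac{\sqrt6}4=1.1123\ldots$ in the diagonal example.

\section{Generality of the obstruction}\label{sec:gen}

A constant-factor guarantee does not extend to the critical temperature, even for product models with binary $\y$. Call a sequence of models \emph{paramagnetic} if $\log\mE Z-\mE\log Z=o(n)$. This gap is nondecreasing in $\beta$, since its derivative is $\beta$ times the expected squared norm of the Gibbs mean of $\y\otimes\x$. By the critical temperature we mean the boundary of the paramagnetic phase.

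\begin{theorem}\label{thm:crit}
Fix an integer $K\ge10$. There are product models $\cT_m=\cX_m\times\{\pm m^{-1/2}\}^m$, with $n=2m$, such that for $\beta^2=\upsilon m$ the sequence $(\cT_m,\beta)$ is not paramagnetic if $\upsilon>8/K$, while $(\cT_m^{[K]},\beta\sqrt K)$ is paramagnetic if $\upsilon\le(10K)^{-1/2}$.
\end{theorem}

The two sequences have the same $\cS$ and $\Psi$ at all temperatures, and the ratio of the two thresholds is unbounded in $K$.

\begin{proof}
For $1\le i\le K$, let $p_i=2^{-i}$ and $s_i=p_i^2/K^2$. Let $U_i$ and $U_i'$ be lists of independent uniform points of $\{\pm m^{-1/2}\}^m$. Take their lengths to be powers of $2$ with $e^{s_im}\le|U_i|\le2e^{s_im}$ and $|U_i||U_i'|=2^{\lfloor m/3\rfloor}$. For large $m$ we have $|U_i'|\ge e^{m/5}$, and all sampled points are distinct with probability tending to $1$. Let $\cX_m$ be the union of the equally large sets $X_i=\sqrt{p_i}\,U_i\times\sqrt{1-p_i}\,U_i'$.

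\step{1) The original model}
Let $g$ be standard normal and $V=e^{-a/2}\cosh(\sqrt a\,g)$ with $0\le a\le1$. Then $\mE V=1$ and
\[
\mE|V-1|\ge|\mE(V-1)\cos g|=e^{-1/2}(1-\cos\sqrt a)\ge a/4 .
\]
Hence $1-\mE\sqrt V=\frac12\mE(\sqrt V-1)^2\ge\frac18(\mE|V-1|)^2\ge a^2/128$.

Fix any lists of distinct points, and let $\upsilon\le1$. Let $W_i$ be the partition function restricted to $X_i$, divided by its mean. Averaging $W_i$ over the last $m$ columns of $G$ leaves a mean of $|U_i|$ terms. Each term is a product of $m$ independent copies of $V$ with $a=\upsilon p_i$. By concavity and subadditivity of the square root,
\[
\mE\sqrt{W_i}\le|U_i|^{1/2}(\mE\sqrt V)^m\le\sqrt2\exp\Big(mp_i^2\Big(\frac1{2K^2}-\frac{\upsilon^2}{128}\Big)\Big).
\]
For $\upsilon>8/K$ this is exponentially small for every $i$. Since $\mE\log(Z/\mE Z)\le2\log\sum_i\mE\sqrt{W_i}$, the model is not paramagnetic. Monotonicity of the gap covers $\upsilon>1$.

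\step{2) Its power}
By monotonicity it suffices to treat $\upsilon=(10K)^{-1/2}\le1/10$. Let $Z'$ be the partition function of the power with the $i$-th block restricted to $X_i$, so that $\mE Z'=K^{-K}\mE Z$. The ratio $\mE Z'^2/(\mE Z')^2$ is the average of $\exp(K\upsilon mR_xR_y)$, where $R_x,R_y$ are the overlaps of two independent uniform configurations.

Fix $R_y$, put $\lambda=\upsilon|R_y|$, and average over the two $\x$ configurations and the random lists. Separate the cases in which the same list entry is drawn twice, and use $\lambda<1/5$. Block $i$ then contributes at most
\[
\big(e^{\lambda^2p_i^2m/2}+e^{(\lambda p_i-s_i)m}\big)\big(e^{\lambda^2(1-p_i)^2m/2}+1\big)\le4\exp\big(m\lambda^2/2+m(\lambda p_i-s_i)_+\big).
\]
We have $\sum_i(\lambda p_i-s_i)_+\le\lambda\sum_{p_i<K^2\lambda}p_i\le2K^2\lambda^2$. The product over the blocks is therefore at most $4^K\exp(KmR_y^2/4)$. Since $R_y$ is the mean of $Km$ independent signs, this has average at most $4^K\sqrt2$.

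We can thus fix lists of distinct points for which the second moment ratio is at most $4^{K+1}$. By the Paley-Zygmund inequality, $Z'\ge\mE Z'/2$ with probability at least $4^{-K-2}$. The Gaussian Poincar\'e inequality gives $\Var\log Z'\le K\beta^2$. Hence $\mE\log Z\ge\mE\log Z'\ge\log\mE Z-O_K(\sqrt m)$.
\end{proof}

The guarantee also fails for forms of unbounded degree. Let $\xi$ be a polynomial with nonnegative coefficients. Let $\GS_\xi(\cX)$ be the expected maximum over $\cX$ of the centered Gaussian field with covariance $\xi(\x\cdot\x')$, and define $\cX^{[K]}=K^{-1/2}\cX^K$. The replica action and the Parisi functional of this model depend on $\cX$ only through sums of the types in (\ref{eq:action}) and (\ref{eq:Psi}). As in Observation \ref{obs:twin}, they make the same prediction for $\GS_\xi(\cX)$ and $\GS_\xi(\cX^{[K]})/\sqrt K$.

\begin{proposition}
For every integer $K\ge1$ there is a polynomial $\xi$ with nonnegative coefficients such that, for all large $n$, some finite set $\cX$ of unit vectors in $\mR^n$ satisfies
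\[
\frac{\GS_\xi(\cX^{[K]})}{\sqrt K}\ \ge\ \frac{\sqrt K}3\,\GS_\xi(\cX)>0 .
\]
\end{proposition}
\begin{proof}
Let $\delta_j=(4K)^{-j}$, $\xi(R)=\sum_{j=1}^K2^{-j}R^{K/\delta_j}$ and $\nu^2=2^{-K}n/500$. Use the nearly orthogonal vectors of Section \ref{sec:match} with $\delta=1/10$. Let $X_i$ consist of the points $\sqrt{1-\delta_i}\,\e_n+\sqrt{\delta_i}\,\u$ for $\lfloor\exp(2^i\nu^2)\rfloor$ such vectors $\u$, and let $\cX=\bigcup_{i\le K}X_i$. On $X_i$,
\[
\xi(1)-\xi(\x\cdot\x')\le1.1\sum_j2^{-j}\min(1,K\delta_i/\delta_j)\le3.3\cdot2^{-i}.
\]
Comparison with independent variables gives $\GS_\xi(\cX)\le\sqrt{6.6}\,\nu+O_K(1)$.

In the power, restrict block $j$ to $X_j$. If two configurations differ in block $j$, their overlap $R$ lies in $[0,1-0.9\delta_j/K]$, so $1-R^{K/\delta_j}\ge1/2$. Thus $\xi(1)-\xi(R)\ge\sum_j2^{-j-1}{\bf 1}\{\text{block }j\text{ differs}\}$. Comparison with a sum of independent variables attached to the blocks gives $\GS_\xi(\cX^{[K]})\ge(1-o(1))K\nu$.
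\end{proof}

\section{Conclusion}

We determined the worst-case accuracy of the replica description of Gaussian bilinear models on finite sets of pairs of unit vectors. A three-parameter $1$-rsb scheme is asymptotically within the factor $7(2\sqrt7-1)/27$ of the free energy. Neither more levels nor a different ansatz can improve this guarantee, because models with the same replica action come arbitrarily close to that ratio. An exact generic theory must therefore use information beyond the action. This is so even for product models, where the action can also misplace the critical temperature by any factor.

The optimal constant for product models remains open. It lies between $217/208=1.0432\ldots$ and $\kappa$.

\end{document}
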